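# When Does Exit Entropy Reduce Overfitting? Exact Constants and a Phase Transition for Early-Exit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It was recently proposed that the entropy $H(D)$ of the exit depth can replace the logarithm of the depth in generalization bounds for early-exit networks. We determine how much of this replacement is possible, for networks with $d$ tuned parameters, expected depth at most $\mu$, and $H(D)\le u\ln\mu$. **(1) Exact Constant:** The worst-case gap is asymptotic to $\sqrt{d\ln\mu/(2n)}$ times the value of a martingale optimization problem. **(2) Closed Form:** When exit probabilities decrease with depth, the squared constant is $\inf_{a>0}(u+a)\ln(1+1/a)$. A shared linear head attains it. **(3) Phase Transition:** Above a critical value of $u$, the entropy constraint gives no first-order benefit. This value is exactly $1/2$ for decreasing exit probabilities. For arbitrary exit distributions and $d\ge\mu$, it lies between $1/6$ and $0.18$. **(4) Finite Samples:** With $K\le d$ exits, the classical complexity $d\ln K$ improves to $d(1+H(D))$ times a doubly logarithmic factor, which cannot be dropped.

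## I. Introduction

An early-exit network evaluates its layers in order and stops at the first confident prediction [2]. Its exits may share one head, as in CALM [3], and often share one threshold [4]. Even a single tuned parameter can then overfit, because changing it sends inputs to different exits. With $d$ parameters and $K$ exits, the counting argument of Sabato and Tishby [5] gives a gap of order $\sqrt{d\ln K/n}$.

**The Open Question.** Guo, Wu and Yiu [1] argue that the relevant quantities are the expected depth $\mathbb E[D]$ and the exit-depth entropy $H(D)$, with $H(D)$ taking the place of $\ln K$. Since $H(D)\le 1+\ln\mathbb E[D]$, entropy is naturally measured as a fraction of $\ln\mathbb E[D]$. We ask: *how small must this fraction be before it prevents any overfitting, and how much does it then prevent?* Bounds with unspecified constants cannot answer this.

**Key Insight.** Switch the exits on in order of how often they are used. With $m$ exits active, the data can distinguish about $m^d$ parameter values. The prediction on an input is revised as exits are added, and entropy limits only how late its *last* revision occurs. Overfitting accumulates over all the revisions. It can therefore reach its maximum while entropy is still far below its own.

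**Contributions.**

*(1) Exact Worst-Case Gap.* We prove matching upper and lower bounds, including the leading constant, whenever $\mu\to\infty$ and $n\gg d\ln\mu$ (§III-A).

*(2) Front-Loaded Networks.* We evaluate the constant when earlier exits are used more often (§III-B).

*(3) Critical Entropy.* We prove the phase transition and find the low-entropy asymptotics (§III-C).

*(4) A Finite-Sample Bound.* We give an entropy bound for every depth and sample size (§III-D).

## II. Preliminaries

### A. Notation and Setup

Examples $Z=(X,Y)$ have law $P$, and $P_n$ is the empirical measure of $n$ independent examples. A network has $K$ exits and a countable parameter set $\Theta$. For $w\in\Theta$, each exit has a gate and a prediction, both functions of the input. The *outcome* $o_k(w,z)$ of exit $k$ is closed, open and correct, or open and wrong. Gate $K$ is always open. The depth $D_w$ is the first open gate, and $\ell_w$ is the 0-1 loss there. The generalization gap is $(P-P_n)\ell_w$.

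**Assumption 1 ($d$ Tuned Parameters).** For any $N\ge d$ pairs $(k_i,z_i)$, the vector $(o_{k_i}(w,z_i))_{i\le N}$ takes at most $(AN/d)^d$ values as $w$ varies.

We fix $A\ge100$, and constants $C$ depend only on $A$. Here $d$ counts all tuned parameters, whether or not they are shared. If each outcome is determined by the signs of $s$ polynomials of degree at most $p$ in $w\in\mathbb R^d$, the assumption holds whenever $A\ge8esp$ [6].

Our lower bounds use *binary confidence networks*. Each exit computes a logit, opens when $|\text{logit}|\ge1$, and predicts its sign. This is thresholding of the predictive entropy. Logits of degree at most two in $w$ satisfy Assumption 1, since $32e<100$.

For a set $S$ of exits, let $\ell_{w,S}=1$ if the first open exit in $S$ is wrong. Let $\ell_{w,S}=0$ if that exit is correct or no exit in $S$ opens. Writing $[m]$ for the exits of index at most $m$, we have
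$$
\ell_{w,S}=\ell_w\ \text{ on }\{D_w\in S\},\qquad \ell_{w,[m]}=\ell_w\mathbf 1\{D_w\le m\}.\tag{1}
$$

### B. The Entropy-Constrained Gap

Sort the exits by decreasing $P(D_w=k)$, breaking ties by index, and let $\mathrm{rk}_w(k)$ be the position of $k$. Since $P(D_w=k)\le1/\mathrm{rk}_w(k)$, we have Wyner's inequality [7]:
$$
\mathbb E\ln \mathrm{rk}_w(D_w)\le H(D_w).\tag{2}
$$
Call $w$ *front-loaded* if $P(D_w=k)$ is nonincreasing in $k$.

**Definition 1 (Worst-Case Gap).** Let
$$
G(n,d,\mu,h)=\sup\ \mathbb E\sup_{w:\ \mathbb ED_w\le\mu,\ H(D_w)\le h}(P-P_n)\ell_w .
$$
The outer supremum is over all $K$, all $P$, and all networks that satisfy Assumption 1 and have a feasible $w$. Define $G^\downarrow$ likewise, with $w$ also required to be front-loaded.

**Definition 2 (Revision Scheme).** A scheme consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$, adapted signs $\sigma_0,\dots,\sigma_J\in\{\pm1\}$, and deterministic times $0=t_0\le\dots\le t_J\le1$. Put
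$$
M_j=\mathbb E[\sigma_J\mid\mathcal F_j],\qquad b_j=\|M_j-M_{j-1}\|_2,\qquad V=\sum_{j=1}^Jb_j\sqrt{t_j-t_{j-1}} .
$$
Let $\tau$ be the last $j$ with $\sigma_j\ne\sigma_{j-1}$, or $0$ if there is none. For $\theta\in[0,1]$, the scheme has *value* $V$ and *cost* $\mathbb E\min(t_\tau,\theta)$. Let $\Psi_\theta(u)$ be the supremum of the values of schemes with cost at most $u$.

Since $\sum b_j^2\le1$, we have $\Psi_\theta\le1$. Running a scheme with probability $c$, and a constant sign otherwise, shows that $\Psi_\theta(cu)\ge\sqrt c\,\Psi_\theta(u)$ for $0<c<1$. As $\Psi_\theta$ is nondecreasing, it is continuous on $(0,\infty)$.

### C. Classical Tools

**Lemma 1 (Nets and Local Deviations).** Let $S$ be a set of at most $m$ exits, where $m\ge1$.

(a) For any distribution $Q$ and $0<\varepsilon\le1$, the pseudometric
$$\rho_S(w,w')=Q\big(\exists k\in S:\ o_k(w,Z)\ne o_k(w',Z)\big)$$
has an $\varepsilon$-net of log-size at most $d(y+\ln 2y)\le2dy$, where $y=\ln(3Am/\varepsilon)$.

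(b) Fix $S'\subseteq S$ and $0<q\le3$. Any class of functions $f=\ell_{w,S}-\ell_{w',S'}$ with $P|f|\le q$ satisfies
$$
\mathbb E\sup_f|(P_n-P)f|\le C\sqrt{\frac{qd\ln(Am/q)}n}+C\,\frac{d\ln(Am/q)}n .
$$

**Proof.** (a) We use Dudley's sampling argument [8]. Take $N$ points at pairwise distance more than $\varepsilon$. We may assume $x=(\ln N)/d\ge1$. By a union bound, some sample of size $\lceil2\ln N/\varepsilon\rceil\le3dx/\varepsilon$ separates every pair. Assumption 1 gives $x\le y+\ln x$. Hence $x\le2y$, and then $x\le y+\ln2y$.

(b) By (a), the $L_2(Q)$ covering numbers at radius $r\le2$ are at most $(a/r)^v$ for every $Q$, with $a=48Am$ and $v=8d$. For a countable class with these covering numbers, envelope $2$, and $Pf^2\le q$, Corollary 5.1 of [9] gives the bound
$$C\sqrt{qv\ln(a/\sqrt q)/n}+Cv\ln(a/\sqrt q)/n.\qquad∎$$

We also use Kolmogorov's lower exponential bound [10, Lemma 8.1]. For each $\zeta>0$ there are $x_0,c_0>0$ such that any sum $\Sigma$ of independent centered variables bounded by $2$, with total variance $s^2$, satisfies
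$$
\Pr(\Sigma>xs)\ge e^{-(1+\zeta)x^2/2}\qquad\text{for }x_0\le x\le c_0s.\tag{3}
$$

## III. Main Theoretical Results

Limits are taken along any sequence $(n,d,\mu,h)$ with
$$
\mu\to\infty,\qquad \gamma:=\sqrt{\frac{d\ln\mu}{2n}}\to0,\qquad \frac h{\ln\mu}\to u\in(0,\infty),\qquad \min\Big(1,\frac{\ln d}{\ln\mu}\Big)\to\theta .
$$
In particular, $\theta=1$ when $d\ge\mu$, and $\theta=0$ when $d$ is fixed.

### A. The Exact Worst-Case Gap

**Theorem 1 (Exact Constant).**
$$G(n,d,\mu,h)=\big(\Psi_\theta(u)+o(1)\big)\sqrt{\frac{d\ln\mu}{2n}}.$$
The lower bound is attained by empirical risk minimization in binary confidence networks with logits quadratic in $w$.

By McDiarmid's inequality, the inner supremum in Definition 1 fluctuates by $O(n^{-1/2})=o(\gamma)$. Both bounds therefore also hold with probability tending to one.

The proof uses two lemmas. The first is a chaining inequality that loses no constant factor.

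**Lemma 2 (Chaining by Conditional Means).** Fix $J$, and suppose that $\beta=\sqrt{2\Lambda/n}\to0$ and $\delta\to0$. Let $U_0,\dots,U_J$ be functions of the sample. Assume that $U_j$ determines $U_{j-1}$ and takes at most $e^{\Lambda(j/J+\delta)}$ values. Let $F$ be a $\pm1$-valued function determined by $U_J$. Put $M_j(z)=\mathbb E[F(z)\mid U_j]$ and $b_j^2=\mathbb E\,P(M_j-M_{j-1})^2$. Then there are times $0=t_0\le\dots\le t_J$ with $t_j\le j/J$ such that
$$
\mathbb E(P_n-P)F\le\beta\Big(\sum_jb_j\sqrt{t_j-t_{j-1}}+o(1)\Big).
$$

**Proof.** *Step 1 (Concave Hull):* Take the least concave majorant of the points $(j/J,\sum_{i\le j}b_i^2)$, $0\le j\le J$. Let $\kappa_j^2$ be its slope on $[(j-1)/J,j/J]$, so that $\sqrt J\ge\kappa_1\ge\dots\ge\kappa_J\ge0$. Define $t_j-t_{j-1}=b_j^2/\kappa_j^2$, with $0/0=0$. Each maximal linear piece lies above the points and meets them at both ends. Hence $t_j\le j/J$ and
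$$
V:=\sum_jb_j\sqrt{t_j-t_{j-1}}=\sum_j\frac{b_j^2}{\kappa_j}=\sum_j\frac{\kappa_j}J\le1.
$$

*Step 2 (Decomposition):* Put $\eta=\sqrt\beta$, $\lambda_j=\kappa_j+\eta$ and $\lambda_{J+1}=0$. The function $g_j=\sum_{i=1}^j(M_i-M_{i-1})/\lambda_i$ is determined by $U_j$ and bounded by $2J/\eta$. Telescoping and martingale orthogonality give
$$
F=M_0+\sum_{j=1}^J(\lambda_j-\lambda_{j+1})g_j,\qquad \mathbb E\,Pg_j^2=\sum_{i\le j}\frac{b_i^2}{\lambda_i^2}.
$$

*Step 3 (Exponential Moments):* For a fixed $g$, the variable $\exp(n\beta P_ng-n\ln Pe^{\beta g})$ has mean one. Summing over the possible values of $g_j$ and applying Jensen's inequality gives
$$\mathbb E\big[n\beta P_ng_j-n\ln Pe^{\beta g_j}\big]\le\Lambda(j/J+\delta).$$
Also $\ln Pe^{\beta g_j}\le\beta Pg_j+\frac12\beta^2e^{2J\eta}Pg_j^2$. Therefore
$$
\mathbb E(P_n-P)g_j\le\frac\beta2\Big(\frac jJ+\delta+e^{2J\eta}\sum_{i\le j}\frac{b_i^2}{\lambda_i^2}\Big).
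$$
Summing with the nonnegative weights $\lambda_j-\lambda_{j+1}$ gives at most $\frac\beta2(V+\eta+\delta\lambda_1+e^{2J\eta}V)$. Finally, Hoeffding's maximal inequality gives $\mathbb E(P_n-P)M_0\le\beta\sqrt\delta$. ∎

For the second lemma, fix a scheme whose filtration is generated by random vectors $\xi_0,\dots,\xi_J$. This loses no generality, because taking $\xi_j=(\sigma_j,M_j)$ preserves the value and the cost.

Put $\nu=\mu/\ln^2\mu$. Build a tree of height $J$ in which each node at level $j-1$ has $B_j=\lfloor\nu^{t_j-t_{j-1}}\rfloor$ children. Level $j$ then has $N_j\le\nu^{t_j}$ nodes. A *marking* draws $\xi_0$ at the root. Recursively, it draws a copy of $\xi_j$ at each level-$j$ node, independently, from the conditional law given that node's ancestors. Every root-to-leaf path is a copy of the scheme, so each node $v$ carries values $\sigma_v$ and $M_v$.

**Lemma 3 (Best Leaf).** For $r$ independent markings with $r/\ln\mu\to\infty$,
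$$
\mathbb E\max_{v\text{ leaf}}\sum_{e=1}^r(\sigma_v^{(e)}-\mathbb E\sigma_J)\ge(V-o(1))\sqrt{2r\ln\mu}.
$$
The left side is nonnegative for every $r$.

**Proof.** Descend from the root, always choosing the child that maximizes $\sum_eM_v^{(e)}$. This sum has mean $r\,\mathbb E\sigma_J$ at the root and equals $\sum_e\sigma_v^{(e)}$ at a leaf. Given the previous levels, the $B_j$ candidate increments are i.i.d. and centered. So every step has nonnegative conditional expected gain.

Consider a level with $b_j>0$ and $t_j>t_{j-1}$. At a fixed parent, the conditional variance $s^2$ of an increment is a sum of $r$ independent $[0,1]$-valued variables of mean $b_j^2$. By Hoeffding's inequality, with probability $1-o(1)$ we have $s^2=(1+o(1))rb_j^2$ at all of the at most $\mu$ parents simultaneously.

On this event, apply (3) with $x=\sqrt{2(1-\zeta)\ln B_j}$. Each child's increment exceeds $xs$ with probability at least $B_j^{-1+\zeta^2}$, so the largest does with probability $1-o(1)$. The negative part of the largest increment has mean at most $s=o(xs)$. Since $\ln B_j\sim(t_j-t_{j-1})\ln\mu$, summing over levels and letting $\zeta\to0$ proves the claim. ∎

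**Proof of Theorem 1.** Steps 1–3 prove the upper bound, uniformly over networks and distributions. Steps 4–5 prove the lower bound.

*Step 1 (Truncation):* Put $\varepsilon=1/\ln\mu$ and $m=\lceil\mu/\varepsilon\rceil$, so $\ln m\sim\ln\mu$. Every feasible $w$ has $P(D_w>2^im)\le\varepsilon2^{-i}$. Apply Lemma 1(b) to $\ell_{w,[2^{i+1}m]}-\ell_{w,[2^im]}$ for $0\le i<i_*:=\lceil\log_2(1/\gamma)\rceil$. These differences contribute at most
$$
C\sum_{i<i_*}\Big(\gamma\sqrt{\varepsilon2^{-i}(i+1)}+\gamma^2(i+1)\Big)=o(\gamma).
$$
The remainder $\ell_w-\ell_{w,[2^{i_*}m]}$ is nonnegative and has mean at most $\varepsilon\gamma$. It therefore suffices to bound $\mathbb E(P-P_n)\ell_{W,[m]}$ for an arbitrary feasible, sample-dependent $W$.

*Step 2 (Switching Exits On):* Fix $J$ and put $j_*=\lceil\theta J\rceil-1$. For $j<J$, let $S_j$ consist of the first $\lfloor m^{\min(j,j_*)/J}\rfloor$ exits of $[m]$ in the order $\mathrm{rk}_W$, or all of them if there are fewer. Let $S_J=[m]$.

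If $\theta=0$, the chain $\mathbf S=(S_0,\dots,S_J)$ is deterministic. Otherwise, the logarithm of the number of possible chains is at most $m^{j_*/J}\ln m$. This is $o(d)$, because $j_*/J<\theta$.

For every set $S$, fix an $\varepsilon$-net from Lemma 1(a) with $Q=P$, together with a nearest-point map. Project $W$ to $W_J$ in the net for $S_J$. Then successively project $W_j$ to $W_{j-1}$ in the net for $S_{j-1}$. Since the sets are nested,
$$
\rho_{S_j}(W,W_j)\le(J+1)\varepsilon.\tag{4}
$$
By Lemma 1(b), replacing $W$ with $W_J$ changes the expected gap by $o(\gamma)$.

The net for $S_j$ has log-size at most $d\big((j/J)\ln m+O(\ln\ln\mu)\big)$. So Lemma 2 applies with $U_j=(\mathbf S,W_j)$, $\Lambda=d\ln m$ and $F=1-2\ell_{W_J,[m]}$. As $\beta/2\sim\gamma$, it gives times $t_j\le j/J$ for which
$$
\mathbb E(P-P_n)\ell_{W,[m]}\le\gamma\Big(\sum_jb_j\sqrt{t_j-t_{j-1}}+o(1)\Big).\tag{5}
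$$

*Step 3 (Entropy Bounds the Cost):* Draw a fresh $Z$, and put $\mathcal F_j=\sigma(Z,U_j)$ and $\sigma_j=1-2\ell_{W_j,S_j}(Z)$. This is a revision scheme, and the sum in (5) is its value.

Write $D=D_W(Z)$ and $R=\ln\mathrm{rk}_W(D)/\ln m$. By (2), $\mathbb ER\le u+o(1)$. Let $\mathcal E$ be the event that, for every $j$, the parameters $W$ and $W_j$ have the same outcomes on $S_j$ at $Z$. By (4), $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$ there are three cases.

- If $D>m$, every $\sigma_j$ equals $1$, so $\tau=0$.
- If $D\le m$ and $R\le j_*/J$, then $D\in S_j$ for all $j\ge\lceil JR\rceil$. By (1), $\tau\le\lceil JR\rceil$.
- If $D\le m$ and $R>j_*/J$, then $\theta\le R+1/J$.

In each case $\min(t_\tau,\theta)\le R+1/J$. Hence $\limsup G/\gamma\le\Psi_\theta(u+2/J)$. Let $J\to\infty$.

*Step 4 (A Network from a Scheme):* Fix a scheme of cost less than $u$, and build its tree. Identify the leaves, from left to right, with increasing points of $(0,1]$. Let $\alpha_v$ and $\alpha'_v$ be the smallest and largest leaves below $v$. Let $\Theta$ be the set of $d$-tuples of leaves.

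Independently draw a uniform index $I\in\{1,\dots,d\}$, a uniform sign $Y$, and a marking. The input is $X=(I,(Y\sigma_v)_v)$. The exits are the nodes, ordered by *decreasing* level. The root has logit $Y\sigma_{\rm root}$. Every other node has logit
$$
Y\sigma_v\,\mathbf 1\{\sigma_v\ne\sigma_{\mathrm{parent}(v)}\}\,\big(1+(w_I-\alpha_v)(\alpha'_v-w_I)\big).
$$
The last factor is nonnegative, and it is at least $1$ exactly when $v$ lies on the path to $w_I$. Thus the network exits at the last sign change on this path, or at the root if there is none. It predicts $Y\sigma_{w_I}$.

*Step 5 (Feasibility and Gap):* For large $\mu$ we have $K\le(J+1)\nu\le\mu$. The level of the exit has the law of $\tau$. Given level $j$, the exit takes at most $\min(N_j,d)$ values. So for large $\mu$ and every $w$,
$$
H(D_w)\le\ln(J+1)+\mathbb E\min(t_\tau\ln\mu,\ln d)\le h.
$$
All $w$ have population loss $(1-\mathbb E\sigma_J)/2$, so empirical risk minimization maximizes the gap. It does so separately on the $d$ groups $\{I=i\}$. Each group has $(1+o(1))n/d$ examples with probability $1-o(1)$. By Lemma 3, the expected gap is at least
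$$
\frac d{2n}(V-o(1))\sqrt{\frac{2n\ln\mu}d}=(V-o(1))\gamma .
$$
Take the supremum over schemes and use the continuity of $\Psi_\theta$. ∎

### B. A Closed Form for Front-Loaded Networks

Define
$$
\psi(u)=\Big(\inf_{a>0}\,(u+a)\ln(1+1/a)\Big)^{1/2}.
$$
The function $\psi^2$ is concave, nondecreasing and at most $1$. In particular, $\psi$ is continuous on $(0,\infty)$. Jensen's inequality gives $\ln(1+1/a)=\int_0^1\frac{dt}{t+a}\ge\frac1{a+1/2}$. For large $a$, the expression being minimized is $1+(u-\frac12)/a+O(a^{-2})$. Therefore
$$
\psi(u)=1\iff u\ge\tfrac12 .\tag{6}
$$

**Theorem 2 (Front-Loaded Constant).** For every $\theta$,
$$G^\downarrow(n,d,\mu,h)=\big(\psi(u)+o(1)\big)\sqrt{\frac{d\ln\mu}{2n}}.$$
The lower bound is attained by empirical risk minimization in binary confidence networks with a shared linear head on frozen features.

**Proof.** *Step 1 (Upper Bound):* Repeat Steps 1–3 above with $j_*=J-1$. Now $S_j=[m^{j/J}]$, so there is only one chain, whatever the value of $d$.

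Let $\sigma_j'=\sigma_j$ if $W_j$ opens a gate of $S_j$ at $Z$, and let $\sigma'_j=0$ otherwise. This variable is $\mathcal F_j$-measurable, and $|\sigma_J-\sigma'_j|=\mathbf 1\{R>j/J\}$ on $\mathcal E$. Conditional expectation minimizes squared error, so
$$\sum_{i>j}b_i^2=\|\sigma_J-M_j\|_2^2\le\Pr(R>j/J)+o(1).$$
Averaging over $0\le j<J$ gives $\sum_jt_jb_j^2\le\sum_j(j/J)b_j^2\le u+1/J+o(1)$. For any $a>0$, Cauchy–Schwarz now yields
$$
V^2\le\sum_j(t_j+a)b_j^2\cdot\sum_j\frac{t_j-t_{j-1}}{t_j+a}\le\Big(u+\frac1J+a+o(1)\Big)\ln\Big(1+\frac1a\Big).\tag{7}
$$
Take the limit, let $J\to\infty$, and minimize over $a$.

*Step 2 (The Extremal Profile):* The density $f(t)=a(1+a)/(t+a)^2$ on $[0,1]$ has mean
$$u'=a(1+a)\ln(1+1/a)-a.$$
As $a$ varies, this takes every value in $(0,\frac12)$. Choose $u'<\min(u,\frac12)$, and choose $J$ with $u'+1/J<u$. Put $t_j=j/J$ and $q_j=\int_{t_{j-1}}^{t_j}f$. Then
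$$
\sum_jq_jt_j<u,\qquad \sum_j\sqrt{q_j/J}\ge\int_0^1\sqrt f=\sqrt{(u'+a)\ln(1+1/a)}\ge\psi(u').\tag{8}
$$
Let $\xi_0$ be a level drawn from $(q_j)$, and let $\xi_1,\dots,\xi_J$ be independent uniform signs. Put $\sigma_j=1$ for $j<\xi_0$, and $\sigma_j=\xi_{\xi_0}$ for $j\ge\xi_0$. This scheme has $b_j^2=q_j$, so $V\ge\psi(u')$.

*Step 3 (A Linear Head):* Use the tree, $\Theta$, $I$ and $Y$ as before, and put $p=\lceil\ln\mu\rceil$. Given $\xi_0=j$, draw a delay $\Delta$ as the sum of independent uniform variables on $\{0,\dots,N_j-1\}$ and $\{0,\dots,pN_j-1\}$.

List the level-$j$ nodes as $v_1,\dots,v_{N_j}$ from right to left. Give exit $\Delta+c$ the feature $Y\sigma_{v_c}e_I/\alpha_{v_c}$, where $e_I$ is a coordinate vector. All other features are zero. The input is the list of features, and each logit is the inner product of a feature with $w$. The first open gate belongs to the ancestor of $w_I$, so the prediction is again $Y\sigma_{w_I}$. For large $\mu$, a total of $K=(p+2)N_J\le\mu$ exits suffices.

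*Step 4 (Making the Law Monotone):* The mass function of $\Delta$ rises by at most $1/(pN_j^2)$ per step, and is nonincreasing from $N_j-1$ onward. Since $1\le c\le N_j$, every $w$ satisfies
$$
P(D_w=k+1)-P(D_w=k)\le\varphi(k)-\varphi(k+1),\qquad\varphi(k)=\sum_jq_j\frac{(2N_j-k)_+}{pN_j^2}.
$$
Add inputs of mass $\varphi(k)$ whose only nonzero feature is $Ye_1/\alpha_{\rm root}$ at exit $k$, and renormalize. These inputs exit correctly at $k$ for every $w$, and their total mass is at most $2/p$.

Every $w$ is now front-loaded. Conditioning on the level, or on being an added input, gives
$$H(D_w)\le\sum_jq_jt_j\ln\mu+O(\ln\ln\mu)\le h$$
for large $\mu$. The added inputs have zero loss and vanishing mass. Lemma 3 therefore gives an expected gap of at least $(V-o(1))\gamma$, as before. Let $u'\uparrow\min(u,\frac12)$ and use (6). ∎

**Remark 1 (One Tuned Threshold).** For $d=1$, tuning $w$ is the same as tuning one shared entropy threshold in a frozen network. The deterministic-policy bound of [1] is $\sqrt{(H(D)+\ln(2\sqrt n/\delta))/(2n)}$. For a policy fixed in advance, it follows from Hoeffding's inequality. It fails for a tuned threshold. With $n=\lceil\ln^2\mu\rceil$ and fixed $\delta$, it would give at most $(\sqrt u+o(1))\gamma$. But concavity and (6) give $\psi(u)^2\ge\min(2u,1)>u$ for $0<u<1$.

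### C. The Critical Entropy

Let $u_c(\theta)=\inf\{u>0:\Psi_\theta(u)=1\}$. Below this value, the entropy constraint lowers the leading constant. Above it, the constraint has no effect. For front-loaded networks, the corresponding value is $\frac12$ by (6).

**Theorem 3 (Phase Transition).**

(a) For $0\le\theta\le1$,
$$\frac\theta2-\frac{\theta^{3/2}}3\le u_c(\theta)\le\ln(1+\theta)-\frac\theta2 .$$

(b) $\frac16\le u_c(1)\le\frac{25}{16}\ln\frac85-\frac{71}{128}<0.18$.

(c) For fixed $\theta>0$, as $u\to0$,
$$\psi(u)\sim\sqrt{u\ln(1/u)},\qquad\Psi_\theta(u)\sim2\sqrt{u\ln(1/u)}.$$

**Proof.** *Step 1 (Lower Bounds on $u_c$):* Suppose that schemes of cost at most $u$ have $V\to1$. Then
$$\sum_j\big(b_j-\sqrt{t_j-t_{j-1}}\big)^2\le2-2V\to0.$$
By Cauchy–Schwarz, $\sum_j|b_j^2-(t_j-t_{j-1})|\to0$ and $t_J\to1$. Thus $\|M_j\|_2^2=1-\sum_{i>j}b_i^2\le t_j+o(1)$, uniformly in $j$. For $t_j\le t<t_{j+1}$,
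$$
\Pr(t_\tau>t)\ge\Pr(\sigma_J\ne\sigma_j)=\frac{1-\mathbb E[\sigma_jM_j]}2\ge\frac{1-\sqrt t}2-o(1).
$$
Integrating over $[0,\theta]$ gives $u\ge\theta/2-\theta^{3/2}/3$.

*Step 2 (A Single Revision):* Suppose that a sign starts at $\sigma$ and changes at most once, with its natural filtration. Let $s_j$ be the probability of no change through step $j$, and let $c=s_J>0$. Then $M_j=\sigma(2c/s_j-1)$ before the change, and $M_j=-\sigma$ after it. Hence
$$
\mathbb EM_j^2=\frac{4c^2}{s_j}-4c+1,\qquad b_j^2=4c^2\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big).\tag{9}
$$

*Step 3 (Upper Bounds on $u_c$):* Take $t_j=j/J$ and a grid point $t_*<1$, and put $c=(1+\sqrt{t_*})/2$. At each step $j\ge1$ with $t_j\le t_*$, change the sign independently with probability $(1-\sqrt{t_{j-1}/t_j})/2$. After $t_*$, allow at most one change, with survival function
$$s(t)=\frac{4c^2}{4c^2+t-t_*},\qquad\text{so that } s(1)=c.$$
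In the first phase $M_j=\sigma_j\sqrt{t_j}$. In the second, (9) gives $\mathbb EM_j^2=t_j$. So $b_j^2=1/J$ throughout, and $V=1$.

For $t_j<t_*$, the inequality $(1+\sqrt x)/2\ge x^{1/4}$ gives $\Pr(\tau\le j)\ge c(t_j/t_*)^{1/4}$. For $t_j\ge t_*$, we have $\Pr(\tau>j)=s(t_j)-c$.

Let $J\to\infty$. With $t_*=0$, the cost tends to $\int_0^\theta(\frac1{1+t}-\frac12)\,dt$, which completes (a). With $\theta=1$, the limiting cost is at most
$$
t_*\Big(1-\frac{4c}5\Big)+4c^2\ln\frac1c-c(1-t_*).
$$
Taking $t_*=1/16$ and $c=5/8$ completes (b).

*Step 4 (Low Entropy, $\psi$):* Choosing $a=u/\ln(1/u)$ gives $\psi(u)^2\le(1+o(1))u\ln(1/u)$. For the reverse inequality, use $u\ln(1+1/a)\ge u\ln(1/u)$ when $a\le u$. When $a\ge u$, use that $a\ln(1+1/a)$ is increasing.

*Step 5 (Low Entropy, $\Psi_\theta$):* Every scheme satisfies
$$\sum_{i>j}b_i^2\le\mathbb E(\sigma_J-\sigma_j)^2\le4\Pr(\tau>j).$$
If its cost is at most $u$, summation by parts gives $\sum_j\min(t_j,\theta)b_j^2\le4u$. Arguing as in (7), with weights $\min(t_j,\theta)+a$, we get
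$$V^2\le(4u+a)\big(\ln(1+1/a)+1/\theta\big).$$
The choice $a=u/\ln(1/u)$ gives the upper bound.

For the lower bound, fix $0<\zeta<1$. Take $(q_j)$ from (8), with $u/\zeta$ in place of $u$. Let the sign change at most once, at step $j$ with probability $\zeta q_j$. The cost is less than $u$, and (9) gives $b_j^2\ge4(1-\zeta)^2\zeta q_j$. Hence
$$\Psi_\theta(u)\ge2(1-\zeta)\sqrt\zeta\,\psi(u/\zeta).$$
Let $u\to0$ and then $\zeta\to0$. ∎

**Remark 2 (The Coefficient $\sqrt{2\ln2}$).** For $\theta>0$ and small $u$, part (c) makes the worst-case gap approximately
$$\sqrt{2\ln2}\,\sqrt{H_{\rm bits}(D)/n}\cdot\sqrt{d\ln(1/u)}.$$
This is the entropy term proposed in [1], with the same coefficient, multiplied by $\sqrt{d\ln(1/u)}$.

### D. A Finite-Sample Bound

**Proposition 4 (Entropy Bound at Every Depth).** Let $2\le K\le d$ and $0\le h\le\ln K$. With probability at least $1-\delta$, every $w$ with $H(D_w)\le h$ satisfies
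$$
(P-P_n)\ell_w\le C\sqrt{\frac{d(1+h)}n\ln\Big(e+\frac{\ln K}{1+h}\Big)}+C\frac{d\ln K}n+\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$
For front-loaded $w$, the condition $K\le d$ is unnecessary.

The logarithm in the first term cannot be dropped. This follows from Theorem 3(c), since our lower-bound networks have at most $\mu$ exits and can be padded to exactly $\lfloor\mu\rfloor$.

**Proof.** *Step 1 (Classes):* Put $a=1+h$, and let $J\ge1$ be least with $2^Ja\ge\ln K$. For $0\le j\le J$, let $S_j=\{k:\ln\mathrm{rk}_w(k)\le2^ja\}$. By (2), $\sum_{j<J}2^jP(D_w\notin S_j)\le2$.

For $j<J$, let $q_j$ be the least multiple of $1/(J2^j)$ that exceeds $P(D_w\notin S_j)$. Then $\sum_{j<J}2^jq_j\le3$. Group the parameters by $(q_j)$ and $(S_j)$. There are at most $\binom{3J}J\le8^J$ vectors $(q_j)$ and at most $(J+1)^K$ chains. For front-loaded parameters there is only one chain.

*Step 2 (One Class):* Write $\ell_w=\ell_{w,S_0}+\sum_{j<J}(\ell_{w,S_{j+1}}-\ell_{w,S_j})$. By (1), the $j$th difference has $L_1(P)$ norm at most $q_j$. Lemma 1(b) bounds the expected supremum over the class by
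$$
C\sqrt{\frac dn}\Big(\sqrt a+\sum_{j<J}\sqrt{2^jaq_j}+\sum_{j<J}\sqrt{q_j\ln(A/q_j)}\Big)+C\frac{d\,2^Ja}n .
$$
The first sum is at most $\sqrt{3aJ}$. The second is at most $C$, because $q_j\le3\cdot2^{-j}$. Also $2^Ja\le C\ln K$ and $J\le C\ln(e+\ln K/a)$.

*Step 3 (Combining Classes):* By bounded differences, each class supremum is sub-Gaussian about its mean with variance proxy $1/(4n)$. Maximizing over the classes adds at most $C\sqrt{dJ/n}$ in expectation. McDiarmid's inequality gives the last term. ∎

## IV. Numerical Illustration

Table I evaluates Theorem 2 at $a=0.01,\ 0.1,\ 1$ and as $a\to\infty$. It compares the true constant with the constant $\sqrt u$ obtained by substituting $H(D)$ for $\ln\mu$.

**Table I. Front-loaded worst-case gap, as a fraction of its value without an entropy constraint**

| $u=H(D)/\ln\mu$ | 0.037 | 0.164 | 0.386 | 0.500 |
|---|---|---|---|---|
| Substitution, $\sqrt u$ | 0.19 | 0.40 | 0.62 | 0.71 |
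| True constant, $\psi(u)$ | 0.46 | 0.80 | 0.98 | 1.00 |

Reducing entropy to 39% of its maximum removes only 2% of the worst-case gap.

## V. Related Work

**Early-Exit Theory.** The use of $H(D)$ and $\mathbb E[D]$ as complexity measures comes from [1], which gives no lower bounds. Risk control [4] and conformal early exit [11] calibrate a given network. Koyuncu [12] studies compute–accuracy tradeoffs in perceptron and Gaussian-process models.

**Capacity of Composite Classifiers.** The closest capacity results are those of Sabato and Tishby [5]. For bags of $K$ instances they obtain VC dimension of order $d\log K$, and they also give bounds in terms of average bag size. Our splitting of the data into $d$ groups follows their lower bounds. Their results hold up to constant factors and do not involve entropy. Their bag size is also independent of the learned parameter, whereas exit depth is not. For decision trees, Golea et al. [13] replace size by an effective size computed from the distribution over leaves.

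**Random Energy Models and Chaining.** Our marked tree is a bounded analogue of Derrida's generalized random energy model [14]. The concave hull in Lemma 2 is borrowed from the ground-state formula for such models [15]. Lemma 3 adapts the greedy descent of Addario-Berry and Maillard [16]. Chaining along the law of a selected parameter goes back to Fernique and underlies chained mutual information [17]. What we add is the reduction from arbitrary entropy-constrained networks to revision schemes, the converse realization, and the resulting constants and thresholds.

## VI. Discussion and Conclusion

**Theoretical Implications.** Exit entropy does control generalization when the exit distribution is front-loaded or $d\ge K$. It enters as a multiplier of the parameter count. For fixed $d$ and unrestricted exit distributions, $\Psi_0\equiv1$: the parameter can choose which few exits to use, and entropy does not register this choice.

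**Limitations.** (1) The exact constants are limits in $\ln\mu$, so they should not be read as predictions for a twelve-layer model. (2) The lower bounds use worst-case features. (3) We locate $u_c(1)$ only within $[1/6,\,0.18]$. (4) For linear heads without front-loading, we place the constant only between $\psi$ and $\Psi_\theta$.

**Conclusion.** The worst-case gap at expected depth $\mu$ and exit entropy $u\ln\mu$ is asymptotically $\Psi_\theta(u)\sqrt{d\ln\mu/(2n)}$. Lowering entropy improves this guarantee only below a critical fraction of $\ln\mu$, which is exactly one half for front-loaded networks.
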